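\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Tests and $L^p$ estimators transfer from independent samples to Harris chains with a spectral gap without logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stationary Markov chain with unknown kernel, whose maximal correlation and absolute regularity coefficients are below a fixed threshold at lag $T$. We show that any test or bounded estimator designed for $m$ independent observations from the stationary law can be turned into a procedure based on $n=O(mT)$ consecutive observations of the chain. For squared Hilbert losses, and for pointwise or integrated convex losses, the risk is at most doubled, up to a remainder of order $\exp(-c\sqrt{n/T})$ relative to the range of the loss. The usual thinning argument needs of order $mT\log m$ observations. The transformation uses explicit signed weights on subsamples, which depend only on $m$ and $n$. As a consequence, adaptive $L^p$ rates ($p<\infty$) on a compact set carry over from independent data to bounded stationary and transition densities. We also show that the order $mT\log m$ is necessary for arbitrary loss functions, and that neither of the two mixing conditions can be dropped.
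\end{abstract}

\section{Introduction}

A large part of the statistics of Markov chains consists in recovering, one problem at a time, what is known for independent observations. For the stationary density and the transition density this goes back to Roussas \cite{Rou}. Cl\'emen\c{c}on \cite{Cle} constructs adaptive wavelet estimators whose risk is within a logarithmic factor of the minimax rate. Lacour \cite{Lac} removes this factor by penalized projection and the Nummelin splitting technique, and obtains the $L^2$ rates of the independent case over Besov spaces. Further results are given in \cite{Lac07,Sart} for the transition density, and in \cite{TV,Ler} for the marginal density of mixing sequences.

Each of these works analyses a particular estimator. The same is true of the applications of the concentration inequalities of Samson \cite{Sam}, Adamczak \cite{Ada}, Paulin \cite{Pau} and Bertail and Portier \cite{BP}: they replace one step of a proof written for independent data, provided that this proof rests on sums or on empirical processes. Asymptotic equivalence does transfer all procedures, but only within a given smooth model, such as the nonparametric autoregression of Grama and Neumann \cite{GN}.

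The classical device which applies to every procedure in every model is thinning (see Yu \cite{Yu}). If the chain forgets its past in about $T$ steps, then $m$ observations taken at spacings of order $T\log m$ are almost independent. The effective sample size is then about $n/(T\log n)$, and a logarithm enters the rates. This leaves open the general question behind the papers above. Is the logarithm absent only for special estimators, or does the dependence always cost just a constant factor?

The aim of this paper is to answer this question. We consider stationary chains which converge in total variation and have a spectral gap in $L^2$, and $T$ denotes a lag at which both effects are felt (Assumption A2 below). This covers all uniformly ergodic chains and all reversible geometrically ergodic chains. The kernel is unknown, and no assumption is made on the stationary law $\mu$. We construct a linear map $W$ from functions of $m$ variables to functions of $n$ variables. For every Hilbert-valued function $\varphi$ bounded by $b$, and as soon as $n\ge C_0mT$, it satisfies
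\[
\E\big\|W\varphi(X_1,\dots,X_n)-\E\varphi(Y)\big\|^2
\le C_0\frac{mT}{n}\Big(\E\|\varphi(Y)-\E\varphi(Y)\|^2+b^2e^{-\sqrt{n/T}/9}\Big).
\]
Here $Y$ is an independent sample of size $m$ from $\mu$, and $C_0$ is a numerical constant. No regularity is required of $\varphi$, which may be any test or any bounded estimator, including all its data-driven tuning steps.

It follows that the dependence costs a factor $O(T)$ in the sample size for all testing problems, and for bounded estimators under squared Hilbert, pointwise and $L^p$ losses, up to the exponentially small remainder. Since the comparison holds for each $\mu$ separately, oracle inequalities and adaptivity are preserved. For arbitrary loss functions the answer is different. We exhibit a decision problem about $\mu$ which requires of order $mT\log m$ observations. Thus a trajectory of length $O(mT)$ can replace $m$ independent observations for testing and estimation, although such observations cannot be simulated from it.

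The method is as follows. The component of order $D$ in Hoeffding's decomposition \cite{Hoe} of $\varphi$ involves only $D$ arguments, and there is room in the trajectory to put $D$ points at mutual distance of order $n/D$. No probability distribution on subsamples of size $m$ does this for all subsets of arguments at once, but we show that a signed distribution does. Its construction uses the truncated tensor sum of Smolyak \cite{Smo}. Related ideas are the signed representations of finite exchangeable sequences \cite{KS} and bias correction by $U$-statistics of high order \cite{Rob}. Variance bounds for $U$-statistics of dependent data are found in \cite{Yos,FMPV}. Here the order may be proportional to $n$, and we use an expansion into clusters, as in statistical mechanics.

Three limitations should be stated. The statistic $W\varphi$ has exponentially many terms, and we make no claim about computation. An upper bound on $T$ is needed to choose $m$ of the order of $n/T$. Finally, we do not know whether rates of estimation in an arbitrary metric are preserved.

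The paper is organized as follows. Section \ref{s:frame} gives the assumptions, examples of chains and the weights. Section \ref{s:main} contains the transfer theorems, which are applied in Section \ref{s:dens} to the stationary density and the transition density. Section \ref{s:lower} gives the lower bounds. All proofs are in Section \ref{s:proofs}.

\section{The framework}\label{s:frame}

\subsection{Assumptions on the Markov chain}

Let $(X_i)$ be a Markov chain with kernel $P$ on a standard Borel space $\X$, and let $\mu$ be an invariant probability. Write $\Pi(x,\cdot)=\mu$ and
\[
\rho(k)=\|P^k-\Pi\|_{L^2(\mu)\to L^2(\mu)},\qquad
\beta(k)=\int\sup_A|P^k(x,A)-\mu(A)|\,\mu(dx).
\]
For an integer $T\ge1$, we say that the chain belongs to $\CC(T)$ if the following assumptions hold.
\begin{enumerate}
\item[A1.] The law of $X_1$ is $\mu$.
\item[A2.] $\rho(T)+2\sqrt{\beta(T)}\le 1/2$.
\end{enumerate}
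We observe $X=(X_1,\dots,X_n)$. Throughout, $Y=(Y_1,\dots,Y_m)$ has law $\mu^{\otimes m}$, and $[n]=\{1,\dots,n\}$. We set
\[
C_0=2^{18},\qquad \varepsilon_{n,T}=\exp\big(-\tfrac19\sqrt{n/T}\big).
\]
The numerical constants have not been optimized.

\subsection{Examples of chains}

\paragraph{Uniformly ergodic chains.}
Let $\bar\beta(k)=\sup_{x,A}|P^k(x,A)-\mu(A)|$, and let $t_{\rm mix}$ be the first $k\ge1$ with $\bar\beta(k)\le1/4$. Then $\bar\beta(jt_{\rm mix})\le2^{-j}$. Interpolation between $L^1$ and $L^\infty$ gives $\rho(k)\le2\bar\beta(k)^{1/2}$. Hence A2 holds with $T=6t_{\rm mix}$.

\paragraph{Harris chains with a spectral gap.}
An aperiodic positive Harris chain satisfies $\beta(k)\to0$. So A2 holds for some $T$ as soon as $\rho(k)<1$ for one $k$. This is the case for reversible geometrically ergodic chains \cite{RR}. The autoregressive, radial Ornstein--Uhlenbeck and Cox--Ingersoll--Ross chains simulated in \cite{Lac} are of this type, and the ARCH chain simulated there is uniformly ergodic. Without reversibility, geometric ergodicity does not imply A2. We return to this point in Proposition \ref{p:nec}.

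\paragraph{Consecutive pairs.}
Given $(X_1,X_2)$, the pair $(X_{k+2},X_{k+3})$ is obtained by making $k$ steps from $X_2$ and then applying a fixed kernel. The coefficients of the chain $(X_i,X_{i+1})$ at lag $k+1$ are therefore at most $\rho(k)$ and $\beta(k)$. If $(X_i)$ belongs to $\CC(T)$, the chain of pairs belongs to $\CC(T+1)$.

\subsection{The weights}\label{s:weights}

Let $n\ge16m$ and $J=\lceil\log_2m\rceil$. The construction has three steps, none of which involves the chain.

\emph{Times.} Draw $\tau_1,\dots,\tau_{4m}$ in $[n]$ successively, with $\tau_r$ uniform on
\begin{equation}\label{e:tau}
\{i\in[n]:\ |i-\tau_s|\ge n/(8r)\text{ for all }s<r\}.
\end{equation}
We call $r$ the rank of $\tau_r$. Times of small rank are far from each other. For $0\le j\le J$, the $2^j$ ranks $2^j,\dots,2^{j+1}-1$ form the level $j$.

\emph{Levels.} For $1\le D\le m$, let
\[
\A_D=\big\{k\in\{0,\dots,J\}^D:\ \#\{a:k_a\le j\}\le2^j\text{ for }0\le j\le J\big\}.
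\]
With $\delta_j$ the Dirac mass at $j$, put $\Delta_J=\delta_J$ and $\Delta_j=\delta_j-\delta_{j+1}$ for $j<J$. Define the signed measure
\begin{equation}\label{e:sigma}
\sigma_D=\sum_{k\in\A_D}\Delta_{k_1}\otimes\dots\otimes\Delta_{k_D}.
\end{equation}
It is supported by $\A_D$, since this set is stable when a coordinate is increased.

\emph{Ranks.} Given $k\in\A_D$, assign to the indices $a$ with $k_a=j$ ranks $r_a$ drawn uniformly without replacement from level $j$. This is done independently for each $j$, and independently of the times. Let $p_k$ be the law of $(\tau_{r_1},\dots,\tau_{r_D})$, and set
\[
w_D(i)=\sum_{k\in\A_D}\sigma_D(k)\,p_k(i),\qquad i\in[n]^D .
\]

\begin{prop}\label{p:w}
The function $w_m$ is symmetric and has sum $1$. For $1\le D\le m$, its marginal on any $D$ coordinates is $w_D$, and
\begin{enumerate}
\item[(i)] $|w_D(i)|\le(32/n)^D$ for all $i\in[n]^D$;
\item[(ii)] $w_D(i)=0$ unless $|i_a-i_{a'}|\ge n/(32D)$ for all $a\ne a'$.
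\end{enumerate}
\end{prop}

For a function $\varphi$ on $\X^m$ with values in a vector space, we define the statistic
\[
W\varphi=\sum_{i\in[n]^m}w_m(i)\,\varphi(X_{i_1},\dots,X_{i_m}).
\]

\section{Transfer of a statistical procedure}\label{s:main}

\subsection{The main inequality}

\begin{thm}\label{t:main}
Let the chain belong to $\CC(T)$ and assume that $q=C_0mT/n\le1$. Let $\varphi$ be a measurable function from $\X^m$ to a real separable Hilbert space $H$, with $\|\varphi\|\le b$ everywhere. Put $\theta=\E\varphi(Y)$ and $v=\E\|\varphi(Y)-\theta\|^2$. Then
\begin{equation}\label{e:main}
\E\|W\varphi-\theta\|^2\le q\,\big(v+b^2\varepsilon_{n,T}\big).
\end{equation}
Consequently, for every $t\in H$,
\begin{equation}\label{e:hilbert}
\E\|W\varphi-t\|^2\le(1+q)\big(\E\|\varphi(Y)-t\|^2+b^2\varepsilon_{n,T}\big).
\end{equation}
\end{thm}

The average of $\varphi$ over $n/m$ independent samples has variance $vm/n$. Apart from the remainder, inequality \eqref{e:main} loses only the factor $C_0T$ with respect to it. Note that $v$ is computed under $\mu^{\otimes m}$, whereas the law of every subsample on which $\varphi$ is evaluated may be almost singular with respect to $\mu^{\otimes m}$.

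\subsection{Tests and convex losses}

To deal with other losses, we apply $W$ to the level sets of the estimator. Fix $\delta\in(0,1]$, put $\gamma=\delta/6$, and let
\[
S(u)=\min\Big\{1,\frac{(u-\gamma)_+}{1-2\gamma}\Big\},\qquad u\in\R .
\]
For a measurable $\varphi:\X^m\to[0,b]$, define
\begin{equation}\label{e:sharp}
\varphi^\sharp=\int_0^bS\big(W\ind_{\{\varphi>t\}}\big)\,dt\ \in[0,b].
\end{equation}
This statistic depends neither on $T$ nor on a loss function.

\begin{thm}\label{t:convex}
Let the chain belong to $\CC(T)$ and assume that $n\ge9C_0\delta^{-2}mT$. For every measurable $\varphi:\X^m\to[0,b]$ and every continuous convex function $L:[0,b]\to[0,\infty)$,
\[
\E L(\varphi^\sharp)\le(1+\delta)\big(\E L(\varphi(Y))+2\varepsilon_{n,T}\max L\big).
\]
\end{thm}

Take $b=1$, and $L(u)=u$ or $L(u)=1-u$. If $\varphi$ is a test between two arbitrary sets of laws, with both error probabilities at most $\alpha$, then $\varphi^\sharp$ is a randomized test of the same hypotheses on the stationary law. Both its error probabilities are at most $(1+\delta)(\alpha+2\varepsilon_{n,T})$, uniformly over $\CC(T)$.

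\begin{rem}
In some problems a logarithm is all that separates the optimal estimator from the naive one. Wu and Yang \cite{WY} show that the entropy of a law on $k\ge2$ points can be estimated from $m\gtrsim k/\log k$ independent observations with mean squared error of order $(k/(m\log k))^2+(\log k)^2/m$. By Theorem \ref{t:convex} with $b=\log k$, the entropy of the stationary law of a chain of $\CC(T)$ with $k$ states can be estimated with mean squared error at most
\[
C\Big\{\Big(\frac{Tk}{n\log k}\Big)^2+\frac{T(\log k)^2}{n}\Big\}\qquad\text{for } n\ge \frac{CTk}{\log k},
\]
where $C$ is numerical. The thinning argument would require $n$ of order $Tk$.
\end{rem}

\section{Estimation of the stationary and transition densities}\label{s:dens}

In this section $\X=\R^d$, $\delta=1$ and $C_1=9C_0$. As in \cite{Lac}, functions are estimated on a compact set, which we take to be the unit cube, and $\|\cdot\|_p$ is the $L^p$ norm on this cube.

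\subsection{The stationary density}

Suppose that $\mu$ has a density $f$. Let $\hat f_m(x)$ be any estimator of $f(x)$ based on $Y$, jointly measurable and with values in $[0,b]$. We define $\tilde f(x)=(\hat f_m(x))^\sharp$.

\begin{cor}\label{c:f}
Let the chain belong to $\CC(T)$, with $f\le b$ on $[0,1]^d$, and let $n\ge C_1mT$. For all $1\le p<\infty$,
\[
\E\|\tilde f-f\|_p^p\le2\,\E\|\hat f_m-f\|_p^p+4b^p\varepsilon_{n,T},
\]
where the risk on the right is computed for independent observations. The same inequality holds at each point of the cube.
\end{cor}

No bound on $f$ has to be known. Indeed, any estimator can be truncated to $[0,m]$, which does not increase its risk once $m\ge\|f\|_\infty$, and the remainder is then smaller than any power of $1/m$. Suppose that $\hat f_m$ attains the rates $m^{-s_\alpha}$ simultaneously over uniformly bounded classes $\F_\alpha$, as the estimators of \cite{BM,GL} do. With $m=\lfloor n/(C_1T)\rfloor$, the estimator $\tilde f$ attains the rates $(n/T)^{-s_\alpha}$ simultaneously over the same classes. There is no additional restriction on the regularity, on the dimension of the models or on their number.

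The effective sample size $n/T$ is the right one, whatever the class. Let $\F$ be any set of densities bounded by $b$ on the cube. Denote by $R_m(\F)$ the minimax risk over $\F$ for the loss $\|\cdot\|_p^p$ and $m$ independent observations. Denote by $R_{n,T}(\F)$ the minimax risk for $n$ observations, over all chains of $\CC(T)$ whose stationary density lies in $\F$.

\begin{cor}\label{c:minimax}
For $1\le p<\infty$ and $n\ge C_1T$,
\[
\tfrac12R_{\lfloor10n/T\rfloor}(\F)\le R_{n,T}(\F)\le2R_{\lfloor n/(C_1T)\rfloor}(\F)+4b^p\varepsilon_{n,T}.
\]
\end{cor}

\begin{rem}
The value of $T$ is used only to choose $m$. If no bound on $T$ is available, take $m=\lfloor n/a_n\rfloor$, where $a_n\to\infty$ as slowly as one wishes. Corollary \ref{c:f} then applies, for $n$ large enough, to each chain which satisfies A1 and A2 for some $T$.
\end{rem}

\subsection{The transition density}

Suppose in addition that $P$ has a density $\pi$, so that $(X_i,X_{i+1})$ has density $g(x,y)=f(x)\pi(x,y)$. Let $\hat\pi_m$ be any jointly measurable estimator of the conditional density based on $m$ independent pairs with density $g$, with values in $[0,b]$. It may be a quotient estimator as in \cite{Lac}, or a direct estimator as in \cite{BLR}. Define $\tilde\pi(x,y)$ by \eqref{e:sharp}, applied to the $n-1$ observed pairs.

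\begin{cor}\label{c:pi}
Let the chain belong to $\CC(T)$, with $\pi\le b$ on $[0,1]^{2d}$, and let $n-1\ge C_1m(T+1)$. For all $1\le p<\infty$,
\[
\E\|\tilde\pi-\pi\|_p^p\le2\,\E\|\hat\pi_m-\pi\|_p^p+4b^p\varepsilon_{n-1,T+1},
\]
where the risk on the right is computed for independent pairs. The same holds pointwise, and with $g$ in place of $\pi$.
\end{cor}

\section{Lower bounds}\label{s:lower}

For arbitrary bounded losses, the order given by thinning cannot be improved. The first part of the next theorem is classical and is recalled for comparison.

\begin{thm}\label{t:log}
Let $T\ge1$ and $m\ge3$.
\begin{enumerate}
\item[(i)] If the chain belongs to $\CC(T)$ and $k\ge2T\log_2m$, the law of $(X_k,X_{2k},\dots,X_{mk})$ is within total variation distance $2/m$ of $\mu^{\otimes m}$.
\item[(ii)] There are a family of reversible uniformly ergodic chains in $\CC(T)$, and a $\{0,1\}$-valued loss depending only on the decision and on the stationary law, with the following properties. Some procedure based on $m$ independent observations has maximal risk at most $1/m$. If
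\[
n\le\tfrac18T(m-1)\log(m-1),
\]
every procedure based on $X_1,\dots,X_n$, possibly randomized, has maximal risk at least $1-1/m-e^{-\sqrt{m-1}}$.
\end{enumerate}
\end{thm}

In particular, no randomization which ignores the kernel turns $O(mT)$ observations of every chain of $\CC(T)$ into an approximately independent sample of size $m$. The proof also shows that Theorem \ref{t:main} cannot hold with nonnegative weights of sum one.

Finally, both terms in A2 are needed, even for tests and even if all procedures are allowed.

\begin{prop}\label{p:nec}
\leavevmode
\begin{enumerate}
\item[(i)] For every large $m$, there are two stationary chains with $\beta(k)\le e^{-k/2}$ for all $k\ge1$, whose stationary laws can be distinguished from $m$ independent observations with sum of errors at most $1/10$, while every test based on $X_1,\dots,X_n$ has sum of errors at least $1-3/m-3n/(m\log m)$.
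\item[(ii)] For every $n$, there are two families of stationary reversible chains with $\rho(1)\le1/2$, whose stationary laws can be distinguished without error from two independent observations, while every test based on $X_1,\dots,X_n$ has sum of maximal errors at least $9/10$.
\end{enumerate}
\end{prop}

\section{Proofs}\label{s:proofs}

\subsection{The centered kernels}

For $k\ge0$, let $Q_k(x,dy)=P^k(x,dy)-\mu(dy)$, where $P^0(x,\cdot)=\delta_x$. Let $|Q_k|(x,\cdot)$ be the total variation measure of $Q_k(x,\cdot)$, and let $\eta_k$ be the norm of the positive operator $|Q_k|$ on $L^2(\mu)$. The norm of $Q_k$ is at most $\eta_k$.

\begin{lem}\label{l:eta}
Under A2, $\eta_k\le4\cdot2^{-k/T}$ for all $k\ge0$.
\end{lem}

\begin{proof}
Since $|Q_k|\le P^k+\Pi$, we have $\eta_k\le2$. Since $Q_{k+l}=Q_kQ_l$, we have $|Q_{k+l}|\le|Q_k||Q_l|$, and so $\eta_{k+l}\le\eta_k\eta_l$.

The negative part $Q_k^-(x,\cdot)$ is at most $\mu$. It therefore has a jointly measurable density with values in $[0,1]$, whose integral against $\mu\otimes\mu$ is $\beta(k)$. Its Hilbert--Schmidt norm is thus at most $\sqrt{\beta(k)}$. From $|Q_T|=Q_T+2Q_T^-$ we get $\eta_T\le\rho(T)+2\sqrt{\beta(T)}\le1/2$. Hence $\eta_k\le2\cdot2^{-\lfloor k/T\rfloor}$.
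\end{proof}

As $1-2^{-x}\ge x/2$ on $[0,1]$, the lemma gives
\begin{equation}\label{e:sums}
\sum_{k\in\mathbb Z}\eta_{|k|}\le16T,\qquad\sum_{k\ge0}2^{k/(2T)}\eta_k\le16T .
\end{equation}

\subsection{Proof of Proposition \ref{p:w}}

\emph{First step: the times.} The set \eqref{e:tau} omits at most $(r-1)(n/(4r)+1)\le n/4+4m\le n/2$ points of $[n]$. So the construction is possible, and the conditional probability of any value of $\tau_r$ given the previous times is at most $2/n$. By successive conditioning, for distinct ranks $r_1,\dots,r_D$ we have $\PP(\tau_{r_a}=i_a\text{ for all }a)\le(2/n)^D$. Thus
\begin{equation}\label{e:pk}
p_k(i)\le(2/n)^D\qquad(k\in\A_D,\ i\in[n]^D).
\end{equation}
Moreover, two times of distinct ranks at most $4D$ are at distance at least $n/(32D)$.

\emph{Second step: consistency.} Symmetry of $w_D$ is clear from the construction. The total mass of $\Delta_j$ is $1$ if $j=J$ and $0$ otherwise. Hence $\sigma_D$ and $w_D$ have total mass $1$. For $D<m\le2^J$, the vector $(k,J)$ is in $\A_{D+1}$ if and only if $k\in\A_D$. Summing \eqref{e:sigma} over the last coordinate therefore shows that $\sigma_{D+1}$ has marginal $\sigma_D$.

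If $(k,j)\in\A_{D+1}$, then $k\in\A_D$. The marginal of $p_{(k,j)}$ on the first $D$ coordinates is $p_k$, because a part of a sample drawn without replacement is again such a sample. It follows that $w_{D+1}$ has marginal $w_D$.

\emph{Third step: support and size of $\sigma_D$.} Let $h=\lceil\log_2D\rceil$, so that $h\le J$ and $D\le2^h<2D$. In the definition of $\A_D$, the constraints with $j\ge h$ are void. The other constraints depend only on the numbers $\min(k_a,h)$. Since $\sum_{j=h}^J\Delta_j=\delta_h$, we can regroup \eqref{e:sigma} as
\[
\sigma_D=\sum_{k\in\A_D\cap\{0,\dots,h\}^D}\Delta'_{k_1}\otimes\dots\otimes\Delta'_{k_D},
\qquad \Delta'_h=\delta_h,\quad\Delta'_j=\Delta_j\ \ (j<h).
\]
Thus $\sigma_D$ is supported by $\{0,\dots,h\}^D$. All ranks in the levels $0,\dots,h$ are smaller than $2^{h+1}<4D$, which proves (ii).

A vector $k$ in the last sum is determined by the nested sets $B_j=\{a:k_a\le j\}$, $j<h$, which satisfy $|B_j|\le2^j$. There are at most $2^D$ choices for $B_{h-1}$, and at most $2^{2^j}$ choices for $B_{j-1}$ given $B_j$. The sum has therefore at most $2^{D+2^h}\le8^D$ terms, each of total variation at most $2^D$. So $\sum_k|\sigma_D(k)|\le16^D$, and (i) follows from \eqref{e:pk}. \qed

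\subsection{Proof of Theorem \ref{t:main}}

Since $w_m$ is symmetric, replacing $\varphi$ by its average over the permutations of its arguments changes neither $W\varphi$ nor $\theta$. It does not increase $v$ or the supremum of $\|\varphi\|$. We may thus assume that $\varphi$ is symmetric. We write $(m)_D=m!/(m-D)!$.

\medskip\noindent\emph{First step: Hoeffding's decomposition.} For $1\le D\le m$, let
\[
\varphi_D(x_1,\dots,x_D)=\int\varphi\;d\big[(\delta_{x_1}-\mu)\otimes\dots\otimes(\delta_{x_D}-\mu)\otimes\mu^{\otimes(m-D)}\big].
\]
This function is bounded and symmetric. Its $\mu$-integral in any one variable vanishes for all values of the others. Expanding $\bigotimes_a(\mu+(\delta_{x_a}-\mu))$ gives
\[
\varphi(x)=\theta+\sum_{\emptyset\ne B\subset[m]}\varphi_{|B|}(x_B)\qquad\text{for every }x\in\X^m .
\]
The terms are orthogonal under $\mu^{\otimes m}$, so that $\sum_D\binom mD\|\varphi_D\|^2_{L^2(\mu^{\otimes D})}=v$.

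We also need to freeze some variables at arbitrary values. Let $D=a+u$ with $u\ge1$, and let $x\in\X^u$. Integrating $u$ arguments of $\varphi$ against $\bigotimes_j(\delta_{x_j}-\mu)$ gives a symmetric function of $m-u$ variables, bounded by $2^ub$. Its Hoeffding component of order $a$ is $\varphi_D(\cdot,x)$, and the same orthogonality applies to it. Thus, for all $0\le u\le D$,
\begin{equation}\label{e:N}
\sup_{x\in\X^u}\|\varphi_D(\cdot,x)\|^2_{L^2(\mu^{\otimes a})}\le\frac{4^uv_u}{\binom{m-u}{a}},
\qquad\text{where } v_0=v\text{ and }v_u=b^2\text{ for }u\ge1 .
\end{equation}

By the marginal property in Proposition \ref{p:w},
\[
W\varphi-\theta=\sum_{D=1}^mU_D,\qquad
U_D=\binom mD\sum_{i\in[n]^D}w_D(i)\,\varphi_D(X_{i_1},\dots,X_{i_D}).
\]
Fix $D$ and put $\ell=n/(32D)$. Let $\mathcal I$ be the family of the subsets of $[n]$ with $D$ elements at mutual distances at least $\ell$. Properties (i) and (ii) give
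\begin{equation}\label{e:U}
\E\|U_D\|^2\le(m)_D^2\Big(\frac{32}n\Big)^{2D}\sum_{I,I'\in\mathcal I}\big|\E\langle\varphi_D(X_I),\varphi_D(X_{I'})\rangle\big| .
\end{equation}

\medskip\noindent\emph{Second step: expansion into clusters.} Fix $I,I'\in\mathcal I$. Give the mark $1$ to the elements of $I$ and the mark $2$ to those of $I'$. List the $2D$ marked times as $t_1\le\dots\le t_{2D}$, with mark $1$ first in case of a tie. The law of $(X_{t_1},\dots,X_{t_{2D}})$ is
\[
\mu(dx_1)\prod_{j=1}^{2D-1}\big[\mu(dx_{j+1})+Q_{t_{j+1}-t_j}(x_j,dx_{j+1})\big].
\]
Expand the product, and cut the list wherever the factor $\mu$ is chosen. Each term corresponds to a partition of the list into runs of consecutive elements, which we call clusters. A cluster $C$ with $s$ elements and successive time gaps $k_1,\dots,k_{s-1}\ge0$ carries the signed measure
\[
M_C=\mu(dx_1)Q_{k_1}(x_1,dx_2)\cdots Q_{k_{s-1}}(x_{s-1},dx_s),
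\]
and the term is the tensor product of the measures $M_C$. The total variation of $M_C$ is at most
\begin{equation}\label{e:TV}
\big\langle1,|Q_{k_1}|\cdots|Q_{k_{s-1}}|1\big\rangle_{L^2(\mu)}\le\eta_{k_1}\cdots\eta_{k_{s-1}}=:\eta(C).
\end{equation}

We integrate $\langle\varphi_D,\varphi_D\rangle$ against one term, the first factor being evaluated at the variables of mark $1$ and the second at those of mark $2$. If some cluster is a singleton, the integral is zero. Otherwise there are two kinds of clusters.
\begin{itemize}
\item A \emph{match} has exactly two elements, with different marks.
\item Any other cluster contains two elements with the same mark, so its gaps add up to at least $\ell$. We call it \emph{long}.
\end{itemize}
If there are $a$ matches, the long clusters contain together $u=D-a$ elements of each mark.

Fix the values $x,x'\in\X^u$ of the variables in the long clusters. By symmetry of $\varphi_D$, the integral over the matches equals
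\[
\big\langle\varphi_D(\cdot,x),(K_1\otimes\dots\otimes K_a)\,\varphi_D(\cdot,x')\big\rangle_{L^2(\mu^{\otimes a};H)},
\]
where $K_j$ is the operator $Q_k$ of the $j$th match, or its adjoint. This identity is clear for tensor products of functions. It extends by density, since both marginals of $|M_C|$ are at most $2\mu$ for a match $C$. The norm of $K_1\otimes\dots\otimes K_a$ is at most the product of the numbers $\eta(C)$ over the matches. We apply \eqref{e:N}, and then integrate in $x,x'$ using \eqref{e:TV}. The contribution of the term is at most
\begin{equation}\label{e:term}
\frac{4^uv_u}{\binom{m-u}a}\prod_C\eta(C)
\end{equation}
in absolute value, the product being over all its clusters.

\medskip\noindent\emph{Third step: summation.} View clusters as subsets of $[n]\times\{1,2\}$. The set of clusters determines $I$, $I'$ and the partition. We therefore obtain an upper bound by summing \eqref{e:term} over all sets of $a$ matches and, independently, over all sets of long clusters with $2u$ elements in total.

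By \eqref{e:sums}, the sum of $\eta(C)$ over all matches is at most $16nT$. So the sets of $a$ matches contribute at most $(16nT)^a/a!$. Let $\Gamma_u$ be the sum of $\prod\eta(C)$ over the sets of long clusters with $2u$ elements in total, with $\Gamma_0=1$. Note that
\[
\frac{(m)_D^2}{a!\binom{m-u}a}=(m)_u^2\,(m-u)_a\le m^{2u+a}.
\]
Hence \eqref{e:U} yields
\[
\E\|U_D\|^2\le\sum_{u=0}^D\Big(\frac{2^{14}mT}n\Big)^{D-u}\Big(\frac{2^{12}m^2}{n^2}\Big)^uv_u\Gamma_u
=\Big(\frac q{16}\Big)^D\sum_{u=0}^Dz^{2u}v_u\Gamma_u,\qquad z=\sqrt{\frac m{4nT}} .
\]
Put $\Lambda=\sum_{C\text{ long}}z^{|C|}\eta(C)$. Then $\sum_{u\ge0}z^{2u}\Gamma_u\le\prod_{C\text{ long}}(1+z^{|C|}\eta(C))\le e^\Lambda$, and so
\begin{equation}\label{e:UL}
\E\|U_D\|^2\le(q/16)^D\big(v+b^2(e^\Lambda-1)\big).
\end{equation}

It remains to bound $\Lambda$. Let $y=\ell/(2T)=n/(64DT)$. A long cluster with $s\ge2$ elements is determined by its first time, its $s$ marks and its gaps. The gaps add up to at least $\ell$, so that $\eta(C)\le2^{-y}\prod_j2^{k_j/(2T)}\eta_{k_j}$. Using \eqref{e:sums} and $32zT=\sqrt q/32\le1/2$, we get
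\[
\Lambda\le n2^{-y}\sum_{s\ge2}(2z)^s(16T)^{s-1}\le128\,nTz^2\,2^{-y}=32\,m\,2^{-y}.
\]
Now $m=2^{-12}qDy$ and $y2^{-y/2}\le2$. Therefore $\Lambda\le(D/64)2^{-y/2}$. This is the point where a separation of order $n/D$ is used. By convexity of the exponential,
\[
e^\Lambda-1\le2^{-y/2}(e^{D/64}-1)\le4^D\,2^{-D-n/(128DT)}\le4^D\,2^{-\sqrt{n/(32T)}}\le4^D\varepsilon_{n,T}.
\]
With \eqref{e:UL}, this gives $\E\|U_D\|^2\le(q/4)^D(v+b^2\varepsilon_{n,T})$. Since $\sum_{D\ge1}(\sqrt q/2)^D\le\sqrt q$, Minkowski's inequality proves \eqref{e:main}.

Finally, by the Minkowski and Cauchy--Schwarz inequalities,
\[
\E\|W\varphi-t\|^2\le\Big(\|\theta-t\|+\sqrt{q(v+b^2\varepsilon_{n,T})}\Big)^2\le(1+q)\big(\|\theta-t\|^2+v+b^2\varepsilon_{n,T}\big).
\]
This is \eqref{e:hilbert}, because $\E\|\varphi(Y)-t\|^2=\|\theta-t\|^2+v$. \qed

\subsection{Proof of Theorem \ref{t:convex}}

Here $q\le4\gamma^2$. Let $A\subset\X^m$ be measurable and put $\alpha=\PP(Y\in A)$. For every real $u$,
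\[
(u-\gamma)_+\le\alpha+(u-\alpha-\gamma)_+\le\alpha+\frac{(u-\alpha)^2}{4\gamma}.
\]
Theorem \ref{t:main} gives $\E(W\ind_A-\alpha)^2\le q(\alpha+\varepsilon_{n,T})$. Hence
\begin{equation}\label{e:S}
\E S(W\ind_A)\le\frac{1+\gamma}{1-2\gamma}(\alpha+\varepsilon_{n,T})\le(1+\delta)\big(\PP(Y\in A)+\varepsilon_{n,T}\big).
\end{equation}
Since $W1=1$ and $1-S(u)=S(1-u)$, we also have $1-S(W\ind_A)=S(W\ind_{A^c})$.

Let $t_0$ minimize $L$ on $[0,b]$. For a measurable function $G:[0,b]\to[0,1]$ with integral $y$, we claim that
\begin{equation}\label{e:bath}
L(y)\le L(t_0)+\int_0^{t_0}|L'(t)|(1-G(t))\,dt+\int_{t_0}^b|L'(t)|G(t)\,dt,
\end{equation}
with equality for $G=\ind_{[0,y)}$. Indeed, the right-hand side equals $L(0)+\int_0^bL'G$. Since $L'$ is nondecreasing, among the functions with values in $[0,1]$ and integral $y$ this quantity is smallest for $\ind_{[0,y)}$, where it equals $L(y)$.

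Apply \eqref{e:bath} to $G(t)=S(W\ind_{\{\varphi>t\}})$, take expectations, and use \eqref{e:S} for the sets $\{\varphi\le t\}$ and $\{\varphi>t\}$. We find that $\E L(\varphi^\sharp)/(1+\delta)$ is at most
\[
L(t_0)+\int_0^{t_0}|L'(t)|\,\PP(\varphi(Y)\le t)\,dt+\int_{t_0}^b|L'(t)|\,\PP(\varphi(Y)>t)\,dt+\varepsilon_{n,T}\int_0^b|L'| .
\]
By the equality case of \eqref{e:bath}, the first three terms add up to $\E L(\varphi(Y))$. The last integral is at most $2\max L$. \qed

\subsection{Proof of Corollaries \ref{c:f}, \ref{c:minimax} and \ref{c:pi}}

For Corollary \ref{c:f}, apply Theorem \ref{t:convex} at each $x$ with $L(u)=|u-f(x)|^p\le b^p$, and integrate over the cube. Corollary \ref{c:pi} is the same statement for the chain of pairs, which belongs to $\CC(T+1)$. In Corollary \ref{c:minimax}, all estimators may be truncated to $[0,b]$, so the upper bound follows from Corollary \ref{c:f}.

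For the lower bound, let $\lambda=4/T$. To $f\in\F$ associate the stationary chain which stays in place with probability $e^{-\lambda}$ and otherwise draws a new value from $f$. It satisfies $\rho(T)\le e^{-4}$ and $\beta(T)\le e^{-4}$, so it belongs to $\CC(T)$. The number $N$ of draws up to time $n$ has mean at most $1+4n/T\le5n/T$. Thus the event $\{N\le\lfloor10n/T\rfloor\}$ has probability at least $1/2$.

The law of the times of the draws does not depend on $f$. Hence the trajectory conditioned on this event can be simulated from $\lfloor10n/T\rfloor$ independent observations. Any estimator for the chain then gives a randomized estimator for independent data, with at most twice its risk. Jensen's inequality removes the randomization. \qed

\subsection{Proof of Theorem \ref{t:log}}

(i) Replacing the transitions by $\Pi$ one at a time bounds the distance by $(m-1)\beta(k)$. By Lemma \ref{l:eta}, $2\beta(k)=\langle1,|Q_k|1\rangle\le\eta_k\le4/m^2$.

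(ii) Let $\lambda=4/T$ and $n_0=T(m-1)\log(m-1)/8$, and choose an integer $M\ge m\max(m,n_0)^2$. Put $\nu_c=2c/(M(M+1))$ for $c\in[M]$. These probabilities are distinct and at most $2/M$.

Let $(c_i)$ be the stationary chain on $[M]$ which stays in place with probability $e^{-\lambda}$ and otherwise is redrawn from $\nu$. Let $(j_i)$ be an independent i.i.d.\ sequence, uniform on $[M]$. For an array $u=(u_{c,j})$ of $M^2$ distinct points of $[0,1]$, set $X_i=u_{c_i,j_i}$. This is a reversible uniformly ergodic chain with $\rho(k)\le e^{-\lambda k}$ and $\beta(k)\le e^{-\lambda k}$, so it belongs to $\CC(T)$. Its stationary law $\mu_u$ gives mass $\nu_c/M$ to $u_{c,j}$.

A decision is a list of $m$ points. The loss is $0$ if they are atoms of $\mu_u$ with pairwise distinct masses, and $1$ otherwise. With independent data, returning the sample has risk at most $\binom m2\cdot2/M\le1/m$.

For the chain, consider first fixed times $i_1<\dots<i_m$ in $[n]$, with $n\le n_0$. The list $(X_{i_1},\dots,X_{i_m})$ has loss $0$ only if $c$ is redrawn between any two successive times. By convexity, this has probability
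\begin{equation}\label{e:fail}
\prod_{a=1}^{m-1}\big(1-e^{-\lambda(i_{a+1}-i_a)}\big)\le\exp\big(-(m-1)e^{-\lambda n/(m-1)}\big)\le e^{-\sqrt{m-1}}.
\end{equation}

Now let the $u_{c,j}$ be independent and uniform on $[0,1]$. Let $\Omega$ be the event that $j_1,\dots,j_n$ are distinct. It is independent of the redrawing times, and $\PP(\Omega^c)\le n^2/M\le1/m$. On $\Omega$, conditionally on the redrawing times and on all the $(c_i,j_i)$, the observations are independent and uniform, and the unobserved atoms are uniform and independent of them.

This has two consequences, given $\Omega$. First, a point of the decision which has not been observed is almost surely not an atom. A successful decision must therefore select $m$ distinct observation times. Second, the selected times are independent of the redrawing times. By \eqref{e:fail}, the Bayes probability of success is at most $1/m+e^{-\sqrt{m-1}}$, which proves (ii). \qed

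\medskip
To see that negative weights are needed, fix $u$ and let $\varphi$ be the loss above, so that $v\le\theta\le1/m$. Take $n=C_0mT$, with $m$ so large that $n\le n_0$. By \eqref{e:fail}, any average of $\varphi$ over subsamples with probability weights has expectation at least $1-e^{-\sqrt{m-1}}$. This is incompatible with \eqref{e:main}.

\subsection{Proof of Proposition \ref{p:nec}}

(i) We use rare long excursions, a mechanism which also underlies the logarithmic lower bound of Adamczak \cite{Ada} for Bernstein's inequality. Let $h=\lceil\log m\rceil$ and consider the state space $\{0,\dots,h\}$. From $0$, the chain jumps to $h$ with probability $p$ and otherwise stays at $0$. From $j\ge1$ it moves to $j-1$. The stationary mass of $0$ is $1/(1+ph)$. We test $p=0$ against $p=3/(mh)$.

Two independent stationary copies are both at $0$ initially with probability at least $1-2ph$. From any pair of states, they are both at $0$ after $h$ steps with probability at least $1-2ph$. The coupling inequality gives, for large $m$,
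\[
\beta(k)\le(2ph)^{1+\lfloor k/h\rfloor}\le(6/m)^{k/h}\le e^{-k/2}.
\]

With independent data, reject $p=0$ when some observation is not $0$. The sum of errors is $(1+3/m)^{-m}$, which is at most $1/10$ for large $m$. For the chain, the trajectory is identically $0$ under the null hypothesis. Under the alternative it is identically $0$ with probability at least $1-ph-np\ge1-3/m-3n/(m\log m)$. This probability is a lower bound for the sum of errors of any test.

(ii) Let $K=25\cdot2^n$ and let $\mu$ be a product measure on $[0,1]^K$. At each step, each coordinate is independently kept with probability $1/2$, and otherwise redrawn from its marginal. This chain is reversible and $\rho(1)\le1/2$. Under the null hypothesis, all marginals are uniform. Under the alternative, one of them is a Dirac mass and the others are uniform. Two independent observations have a common coordinate with probability $0$ in the first case and $1$ in the second.

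Put the uniform prior on the index and on the location of the Dirac mass. Under the null hypothesis, a given coordinate is constant along the trajectory with probability $p=2^{1-n}$, and its value is then uniform. The likelihood ratio of the mixture with respect to the null hypothesis is therefore $N/(Kp)$, where $N$ is the number of constant coordinates. Under the null hypothesis $N$ is binomial with parameters $K$ and $p$. The total variation distance is thus at most $\frac12(Kp)^{-1/2}<1/10$. \qed

\end{document}
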